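\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wt}{\widetilde}
\newcommand{\bg}{\bar\gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Reduction for Light-Tailed Multi-Point Oracles\\
and Its Polynomial Price in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attia and Koren showed that a light-tailed sampling oracle can be exchanged for a bounded one with the same mean, at a logarithmic price.
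We ask what happens when one sample is evaluated at several points of $\R^d$. The oracle is then a random function, and the counterpart of bounded noise is Lipschitz noise.
We show that a black-box reduction still exists, and that its price is necessarily polynomial in the dimension.
For noise with sub-Gaussian or sub-exponential increments, the optimal Lipschitz constant is of order $\sqrt d$.
For noise whose derivative is sub-Gaussian at each point, it lies between $d^{1/6}$ and $d^{1/4}$ up to logarithmic factors, although every sample may have Lipschitz constant $\sqrt d$.
The bounds extend to all tail exponents. The smoothness of the samples enters only through an iterated logarithm, which is also unavoidable.
\end{abstract}

\section{Introduction}

Many stochastic algorithms use a sample more than once.
Two-point zeroth-order methods evaluate one random loss at two nearby points \citep{ADX10,KS24}, and variance-reduced methods subtract two gradients of one random loss \citep{FLLZ18,CO19}.
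Their performance depends on how the noise varies from point to point.
The convenient assumption is that every sample of the noise is a Lipschitz function.
A weaker one asks only that each fixed increment of the noise, or its derivative at each fixed point, be light-tailed.

When each sample is used once, the analogous distinction costs very little.
\citet{AK24} replace any light-tailed oracle by a bounded oracle with exactly the same mean, so that an algorithm making $n$ queries produces the same output with probability $1-\delta$. Their bound is polylogarithmic in $n/\delta$ and does not depend on the dimension.
The construction, however, treats each query separately.
One may regard a tuple of points as a single query, but the answers to different tuples then need not come from a common random Lipschitz function.
It therefore does not transfer a theorem whose hypothesis is that the samples are Lipschitz. This suggests the following question.

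\begin{quote}
\emph{Is a random function with light-tailed slope equal, at each point and with high probability, to a random Lipschitz function with the same mean? How large must the Lipschitz constant be?}
\end{quote}

In this paper we construct such a function, and so obtain a reduction for multi-point algorithms.
We also show that no reduction of this kind has a polylogarithmic price.
The table lists the dependence on $d$ in four cases, without logarithmic factors. Its first column is the bound given by the existing reduction together with a union bound over the domain.

\begin{center}
\begin{tabular}{lccc}
\hline
 & union bound & upper bound (Thm.~\ref{thm:main}) & lower bound (Thm.~\ref{thm:lower})\\
\hline
sub-Gaussian increments      & $d^{1/2}$ & $d^{1/2}$ & $d^{1/2}$\\
sub-exponential increments   & $d$       & $d^{1/2}$ & $d^{1/2}$\\
sub-Gaussian derivatives     & $d^{1/2}$ & $d^{1/4}$ & $d^{1/6}$\\
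sub-exponential derivatives  & $d$       & $d^{1/3}$ & $d^{1/6}$\\
\hline
\end{tabular}
\end{center}

The derivative case is the less expected one.
Its hypothesis already controls the full norm of the gradient, at every point and independently of $d$, and yet a power of $d$ is unavoidable.
The necessary power is also strictly smaller than the one that governs the Lipschitz constant of a whole sample.
We determine the exact exponent for increments. For derivatives it remains open.

\subsection{Related work}

\paragraph{Reductions and noise assumptions.}
The closest work is that of \citet{AK24}, whose reduction has since been used as a black box \citep[e.g.,][]{ZGYU26}.
We use their tail condition and their device of restoring the mean on an event of small probability.
Our query protocol is the batched one of \citet{ACDFSW23}.
A particular algorithm can often be analyzed directly under a tail condition on differences \citep[e.g.,][]{Luo26}. Our lower bounds concern replacing the oracle and do not rule out such analyses.

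\paragraph{Lipschitz truncation.}
A Sobolev function agrees with a Lipschitz function outside a set of small Lebesgue measure \citep{Liu77,AF84}.
For Gaussian measures this holds with dimension-free constants \citep{ABT18,Sha19}.
These results concern most points under a reference measure, whereas an algorithm may query any point. Theorem~\ref{thm:lower} shows that this difference costs a power of $d$.
Our upper bound starts, as in \citet{ABT18}, by comparing two points through a Gaussian average, and it uses the Harnack inequality of \citet{Wang97}.
The gain comes from letting the exponent in that inequality grow with $d$.
Random subsets that retain each fixed point appear in metric Ramsey theory \citep{MN07}. The factor $\sqrt d$ for increments is akin to the one in Lipschitz extension by random partitions \citep{LN05}.
We are not aware of earlier work on the question above.

\section{Main result}

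Let $\cX\subset\R^d$ be a compact convex set with nonempty interior and diameter $D$.
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\nabla$ for the Jacobian, and $C_\gamma$ for positive constants that depend only on $\gamma$.

A \emph{multi-point oracle} is a random function $\cO=F+Z$ from $\cX$ to $\R^m$. Its mean $F$ is deterministic, and its noise $Z$ is continuous with $\E[Z(x)]=0$ for all $x$.
For example, $\cO$ may be a random loss or its gradient.
In each round, an algorithm chooses finitely many points on the basis of earlier rounds, and receives the values at these points of a fresh independent copy of $\cO$.
The total number of points is at most $n$.

\begin{definition}[Lipschitz / light-tailed multi-point oracle]
An oracle with noise $Z$
\begin{enumerate}[label=(\roman*)]
\item is \textbf{$B$-Lipschitz} if, almost surely, $\norm{Z(x)-Z(y)}\le B\norm{x-y}$ for all $x,y\in\cX$;
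\item has \textbf{$(\gamma,\sigma,c)$-tailed increments} if, for all $x\ne y$ in $\cX$ and $t\ge0$,
\[
\Pr\big(\norm{Z(x)-Z(y)}\ge t\norm{x-y}\big)\le c\,e^{-(t/\sigma)^\gamma};
\]
\item has \textbf{$(\gamma,\sigma,c)$-tailed derivatives} if $Z$ is $C^1$ and, for all $x\in\cX$ and $t\ge0$,
\[
\Pr\big(\norm{\nabla Z(x)}\ge t\big)\le c\,e^{-(t/\sigma)^\gamma}.
\]
\end{enumerate}
In cases (ii) and (iii), the oracle is \textbf{$\kappa$-regular} if, almost surely, $Z$ is $C^1$ and $\nabla Z$ is $(\kappa\sigma/D)$-Lipschitz.
\end{definition}

We also call a random vector $Y$ $(\gamma,\sigma,c)$-tailed if $\Pr(\norm Y\ge t)$ obeys this bound. Taking $t=0$ shows that $c\ge1$.
Up to constants, (iii) implies (ii); see the remark after \eqref{eq:incr}.
Regularity only fixes a smallest length scale, and $\kappa$ may be very large, since the bound depends on $\log\log\kappa$.

\subsection{Main theorems}

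\begin{theorem}\label{thm:main}
Let $\cO$ be a $\kappa$-regular oracle with $(\gamma,\sigma,c)$-tailed increments or derivatives. Let $n\ge1$ and $\delta\in(0,1)$, and set
\[
J=\lceil\log_2(2+\kappa)\rceil,\qquad \Lambda=\log\frac{8cnJ}{\delta}.
\]
There is a $B$-Lipschitz oracle $\wt\cO$ with the same mean as $\cO$, where
\begin{equation}\label{eq:B}
B=C_\gamma\,\sigma\Lambda^{1/\gamma}\Big(1+\frac d\Lambda\Big)^{\alpha},
\qquad
\alpha=\begin{cases}
1/\max\{2,\gamma\}&\text{for tailed increments},\\
1/(\gamma+2)&\text{for tailed derivatives}.
\end{cases}
\end{equation}
The two oracles can be coupled so that every algorithm using at most $n$ points has the same output under both with probability at least $1-\delta$.

If in addition $Z(x)$ is $(\gamma,\sigma_0,c)$-tailed for every $x$, the noise of $\wt\cO$ can at the same time be bounded everywhere by $C_\gamma\sigma_0\Lambda^{1/\gamma}$.
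\end{theorem}

The oracle $\wt\cO$ does not depend on the algorithm.
So any guarantee that holds with probability $1-\delta'$ for all $B$-Lipschitz oracles with mean $F$ holds for $\cO$ with probability $1-\delta-\delta'$.
For sub-Gaussian derivatives, \eqref{eq:B} reads $B=O\big(\sigma(\sqrt\Lambda+(d\Lambda)^{1/4})\big)$.

The second theorem shows that a power of $d$ is needed, even for real-valued oracles and even if the mean is allowed to change.

\begin{theorem}\label{thm:lower}
Let $\gamma,\sigma>0$, $d\ge1$ and $\delta\in(0,\frac1{100})$, and set $\Lambda=\log\frac1{10\delta}$ and $\bg=\max\{2,\gamma\}$.
In each of the two cases below there is a real-valued noise $Z$ on a cube in $\R^d$ with the following property.
If a random $B$-Lipschitz function $g$ satisfies $\Pr(g(x)\ne Z(x))\le\delta$ for every $x$, then
\[
B\ge \frac{\sigma\Lambda^{1/\gamma}}{C_\gamma}\Big(1+\frac d\Lambda\Big)^{\alpha}.
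\]
\begin{enumerate}[label=(\roman*),nosep]
\item $Z$ has $(\gamma,\sigma,2)$-tailed increments, $\kappa=0$, and $\alpha=1/\bg$.
\item $Z$ has $(\gamma,\sigma,2)$-tailed derivatives, $\kappa=O(d^{3/2}\Lambda^{1/\gamma})$, and $\alpha=1/(\bg+4)$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:main} in both $d$ and $\delta$.
Appendix~\ref{app:kappa} shows that the term $\log\log\kappa$ is needed already for $d=1$.
Appendix~\ref{app:convex} records a case with no dependence on $d$: convex samples with a Lipschitz mean.

\subsection{Discussion and proof ideas}

The direct approach is to truncate whole samples.
A union bound over a net bounds the Lipschitz constant of a sample by $O\big(\sigma(d\log(2+\kappa)+\log(cn/\delta))^{1/\gamma}\big)$, after which the argument of \citet{AK24} can be run in a space of functions.
For sub-Gaussian noise this approach cannot beat $\sqrt d$.
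Indeed, let $Z(x)=\pm\langle\theta,x\rangle^2/(2\sqrt d)$ on the unit ball, with $\theta$ uniform in $\{\pm1\}^d$.
Then $\norm{\nabla Z(x)}=|\langle\theta,x\rangle|$ is sub-Gaussian for each $x$, but every sample has slope $\sqrt d$ at $\theta/\sqrt d$.
We must therefore alter every sample, on a part of the domain that rarely contains any given point.

It is not enough to keep the points where the derivative is small, since $Z$ may be steep between two of them.
To compare points $x,y$ at distance one, we take a standard Gaussian vector $U$ and follow the path
\[
x\ \to\ x+U/\sqrt p\ \to\ y+U/\sqrt p\ \to\ y .
\]
The outer legs have length about $\sqrt{d/p}$. Each depends on only one endpoint, so we can discard the few points whose legs are unusually steep on average.
The middle leg depends on the pair, which may be the worst pair for the sample at hand.
But it has length one, and a change of measure bounds its average slope by a $p$-th moment around $x$, for all $y$ at once.
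The total cost is about $\sqrt{d/p}+p^{1/\gamma}$, whose minimum is of order $d^{1/(\gamma+2)}$.
When only increments are controlled, the same two terms multiply.

For the lower bound we hide a steep direction in a random sparse set of coordinates.
The function climbs one step whenever one of these coordinates passes between consecutive integers.
At a fixed point near the integer lattice few coordinates are between integers, and these are unlikely to be the hidden ones.
Far from the lattice we switch the function off.

\section{Examples}\label{sec:examples}

The two examples in this section prove Theorem~\ref{thm:lower}. Both rest on a counting argument.

\begin{lemma}\label{lem:pairs}
Let $\Gamma=\{0,\dots,4r-1\}^d$. Let $Z$ be a random real function on $[-1,4r]^d$, and let $v\in\{-1,0,1\}^d$ be a random vector with $r$ nonzero entries.
Suppose that, with probability at least $10\delta$, at least half of the points $x\in\Gamma$ satisfy
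\[
|Z(x+v)-Z(x)|\ge L\norm v .
\]
If $g$ is $B$-Lipschitz and $\Pr(g(x)\ne Z(x))\le\delta$ for all $x\in\Gamma$, then $B\ge L$.
\end{lemma}

\begin{proof}
Suppose $B<L$. At most a quarter of the points $x\in\Gamma$ have $x+v\notin\Gamma$.
On the given event there are thus at least $|\Gamma|/4$ pairs $\{x,x+v\}\subset\Gamma$ on which $g$ cannot agree with $Z$ at both ends.
Each point lies in at most two such pairs, so $g\ne Z$ on at least $|\Gamma|/8$ points.
Averaging over $\Gamma$ gives $\delta\ge10\delta/8$, a contradiction.
\end{proof}

Let $\rho=\Lambda^{1/\gamma}$. Let $\zeta\in\{-1,0,1\}$ be symmetric and independent of the other random choices below, with $\Pr(\zeta\ne0)=10\delta=e^{-\Lambda}$.
Each example is a multiple of $\zeta$, so it has mean zero.
We verify the tail conditions in the following form. Suppose that $S\ge0$ and
\begin{equation}\label{eq:check}
S\le a\rho|\zeta|\max\{1,Y\},
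\qquad
\Pr(Y\ge t)\le2e^{-\Lambda t^\gamma}\quad\text{for all }t\ge1 .
\end{equation}
Then $S$ is $(\gamma,a,2)$-tailed. Indeed, $\Pr(S\ge a\rho t)$ is at most $e^{-\Lambda}$ for $0<t\le1$ and at most $\Pr(Y\ge t)$ for $t>1$, and $\Lambda t^\gamma=(\rho t)^\gamma$.
Below $a$ is an absolute constant, and multiplying $Z$ by $\sigma/a$ gives the required scale.

If $d<32\Lambda$, both parts of the theorem follow from $Z(x)=\rho\zeta x_1$ on $[0,1]^d$.
With positive probability $\zeta\ne0$ and $g$ agrees with $Z$ at $0$ and $e_1$, so $B\ge\rho$.
From now on let $d\ge32\Lambda$.

\subsection{A prelude: linear noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $M=(d/(2\Lambda))^{1/\bg}$, let $\theta$ be uniform in $\{\pm1\}^d$, and set
\[
Z(x)=\rho\zeta M\langle\theta,x\rangle/\sqrt d .
\]
The slope in a unit direction $u$ is $\rho|\zeta|Y$, where $Y=M|\langle\theta,u\rangle|/\sqrt d\le M$.
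For $1\le t\le M$, Hoeffding's inequality gives
\[
\Pr(Y\ge t)\le2\exp\Big(-\frac{dt^2}{2M^2}\Big)
=2\exp(-\Lambda M^{\bg-2}t^2)\le2e^{-\Lambda t^\gamma}.
\]
So \eqref{eq:check} holds with $a=1$.
When $\zeta\ne0$ we have $|Z(x+\theta)-Z(x)|=\rho M\norm\theta$ for all $x$.
Lemma~\ref{lem:pairs} with $r=d$ and $v=\theta$ gives $B\ge\rho M$.
\end{proof}

In this example the gradient itself is large. The next one conceals its gradient from every fixed point.

\subsection{A hidden staircase}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Set
\[
M=\Big(\frac d{32\Lambda}\Big)^{1/(\bg+4)}\ge1,\qquad
r=\lceil\Lambda M^{\bg}\rceil\ge3,\qquad
k=\lceil15M^4\rceil,\qquad
A=M\sqrt r .
\]
Since $rk\le32\Lambda M^{\bg+4}=d$, we can fix $r$ disjoint blocks of $k$ coordinates.
Let $I$ contain one uniformly random coordinate from each block, chosen independently.

Fix a smooth staircase $\varphi:\R\to\R$ with $\varphi(t+1)=\varphi(t)+1$, with $\varphi=0$ on $[-\frac14,\frac14]$, and with $0\le\varphi'\le3$.
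Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$, with $\chi=0$ on $[1,\infty)$, and with $|\chi'|\le2$.
On the cube $[-1,4r]^d$, define
\[
u(x)=\sum_{i\in I}\varphi(x_i),\qquad
w(x)=\sum_{i=1}^d\sin^2(\pi x_i),\qquad
Z(x)=\rho\zeta A\,\chi\Big(\frac{w(x)}{A^2}\Big)\cos\frac{\pi u(x)}r .
\]

\emph{The derivative is light-tailed.}
Fix $x$. If $w(x)\ge A^2$ then $\nabla Z(x)=0$, so assume $w(x)<A^2$.
Call a coordinate $i$ \emph{active} if $\varphi'(x_i)\ne0$.
An active coordinate has $\sin^2(\pi x_i)\ge\frac12$, so there are at most $2A^2$ of them.
The number $T$ of active coordinates in $I$ is a sum of $r$ independent Bernoulli variables, with
\[
\E[T]\le\frac{2A^2}k\le\frac{2r}{15M^2}\le\frac r{e^2M^2}.
\]
Since $\norm{\nabla w}\le2\pi\sqrt w\le2\pi A$ and $\norm{\nabla u}\le3\sqrt T$,
\[
\norm{\nabla Z(x)}\le\rho|\zeta|(4\pi+3\pi Y),
\qquad\text{where }Y=M\sqrt{T/r}\le M .
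\]
Let $1\le t\le M$ and $s=rt^2/M^2$, so that $s\ge e^2\E[T]$. The Chernoff bound gives
\[
\Pr(Y\ge t)=\Pr(T\ge s)\le\Big(\frac{e\,\E[T]}s\Big)^s\le e^{-s}
\le\exp(-\Lambda M^{\bg-2}t^2)\le e^{-\Lambda t^\gamma}.
\]
So \eqref{eq:check} holds with $a=7\pi$.

\emph{Many lattice pairs are steep.}
Let $v=\sum_{i\in I}e_i$, so $\norm v=\sqrt r$.
At an integer point, $w(x)=0$ and $u(x)=\sum_{i\in I}x_i$. Adding $v$ increases $u$ by $r$ and reverses the sign of $Z$.
Hence, when $\zeta\ne0$,
\[
|Z(x+v)-Z(x)|=2\rho M\norm v\,\Big|\cos\frac{\pi u(x)}r\Big| .
\]
For $x$ uniform in $\Gamma$, the residue of $u(x)$ modulo $r$ is uniform.
The last factor is below $\frac12$ only for residues in $(r/3,2r/3)$, of which there are at most $\lceil r/3\rceil\le r/2$.
Lemma~\ref{lem:pairs} now gives $B\ge\rho M$.

\emph{Regularity.}
The Hessians of $u$ and $w$ are diagonal with bounded entries.
So $\chi(w/A^2)$ has gradient $O(1/A)$ and Hessian $O(1/A^2)$, while $\cos(\pi u/r)$ has gradient $O(1/\sqrt r)$ and Hessian $O(1/r)$.
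As $1\le A\le r$, the Hessian of $Z$ has norm $O(\rho)$.
The cube has diameter $O(d^{3/2})$, so $\kappa=O(\rho d^{3/2})$.
\end{proof}

\subsection{Consequences for black-box reductions}

Pointwise agreement is necessary for the conclusion of Theorem~\ref{thm:main}.
If the two oracles disagree at $x$ with probability $q$, then an algorithm that queries $x$ in $n$ rounds and outputs the responses is affected with probability $1-(1-q)^n$.
For $\delta\le\frac12$ this forces $q\le2\delta/n$.
Thus Theorem~\ref{thm:lower} applies with $\Lambda$ of order $\log(n/\delta)$.

It also does not help to let the coupling depend on the query.
Suppose only that, for every pair $x,y$, the law of $(g(x),g(y))$ is within $\delta/2$ in total variation of the law of $(Z(x),Z(y))$.
Each example has finitely many sample functions $Z_s$.
By adding widely spaced constants of mean zero, we may build the example so that the value at a fixed point $x_0$ identifies $s$. This changes neither increments nor derivatives.
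Let $\hat s$ be the index read off from $g(x_0)$, chosen arbitrarily if there is none.
The hypothesis for the pair $(x_0,x)$ gives $\Pr(g(x)\ne Z_{\hat s}(x))\le\delta/2$, and $\hat s$ can be coupled to equal $s$ with probability at least $1-\delta/2$.
So $g$ satisfies the hypothesis of Theorem~\ref{thm:lower}.

\section{Proof of main theorem}\label{sec:proof}

Theorem~\ref{thm:main} follows from a statement about a single random function.

\begin{lemma}\label{lem:key}
Let $Z$ be the noise of an oracle as in Theorem~\ref{thm:main}, let $\delta\in(0,1)$, and let $\Lambda=\log(8cJ/\delta)$.
There is a random function $\wt Z$, coupled with $Z$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\E[\wt Z(x)]=0$ for every $x\in\cX$;
\item $\Pr(\wt Z(x)\ne Z(x))\le\delta$ for every $x\in\cX$;
\item $\wt Z$ is almost surely $B$-Lipschitz, with $B$ as in \eqref{eq:B};
\item if every $Z(x)$ is $(\gamma,\sigma_0,c)$-tailed, then $\sup_x\norm{\wt Z(x)}\le C_\gamma\sigma_0\Lambda^{1/\gamma}$.
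\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:key} with $\delta/n$ in place of $\delta$, and let $\wt\cO=F+\wt Z$.
Draw an independent copy of $(Z,\wt Z)$ for each round, and run the algorithm on $\cO$.
The points chosen in a round are independent of that round's copy, so at each of them the oracles disagree with conditional probability at most $\delta/n$.
The expected number of disagreements is therefore at most $\delta$.
If there is none, induction on the rounds shows that the run on $\wt\cO$, with the same internal randomness, is identical.
\end{proof}

For the proof of Lemma~\ref{lem:key}, write $\norm Y_{L^q}=(\E\norm Y^q)^{1/q}$.
A $(\gamma,\sigma,c)$-tailed $Y$ has $\E\norm Y^q\le c\,\sigma^q\int_0^\infty t^{q/\gamma}e^{-t}dt\le c\,\sigma^q(1+q/\gamma)^{q/\gamma}$. Hence
\begin{equation}\label{eq:mom}
\norm Y_{L^q}\le K_q:=e(1+1/\gamma)^{1/\gamma}\sigma q^{1/\gamma}
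\qquad\text{for all }q\ge\max\{1,\log c\}.
\end{equation}
Under either hypothesis of the theorem, for such $q$,
\begin{equation}\label{eq:incr}
\norm{Z(x)-Z(y)}_{L^q}\le K_q\norm{x-y}.
\end{equation}
For tailed derivatives this follows by integrating along the segment and using Minkowski's inequality.
Markov's inequality then shows that $(\gamma,\sigma,c)$-tailed derivatives imply $(\gamma,C_\gamma\sigma,ec)$-tailed increments.

We need two auxiliary results, which are proved at the end of the section.
The first reduces the task to finding a suitable random subset of the domain. The second is the Gaussian case of Wang's Harnack inequality.

\begin{lemma}\label{lem:extend}
Let $Z$ be a zero-mean, $\kappa$-regular noise, and let $\Lambda\ge2$ and $e^{-\Lambda}\le\eta<1$.
Let $\cG=\{x\in\cX:W(x,Z)<1\}$, where $W$ is continuous on $\cX\times C^1(\cX;\R^m)$.
Suppose that $Z$ is almost surely $L$-Lipschitz on $\cG$, and that for all $x,y\in\cX$,
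\[
\Pr(x\notin\cG)\le\eta,\qquad \norm{Z(x)-Z(y)}_{L^\Lambda}\le(L/e)\norm{x-y}.
\]
Then there is a zero-mean, $4L$-Lipschitz random function $\wt Z$ with $\Pr(\wt Z(x)\ne Z(x))\le2\eta$ for all $x$.
If also $\norm Z\le R$ on $\cG$ and $\norm{Z(x)}_{L^\Lambda}\le R/e$ for all $x$, we may take $\norm{\wt Z}\le2R$.
\end{lemma}

\begin{lemma}\label{lem:shift}
Let $U\sim N(0,I_d)$, $p\ge2$ and $\norm v^2\le p$. For every measurable $\Phi\ge0$,
\[
\E[\Phi(U+v)]\le e\,\big(\E[\Phi(U)^p]\big)^{1/p}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Note that $\Lambda\ge\max\{2,\log c\}$. Let $p\ge\Lambda$ be a parameter, and set
\[
r_j=2^{-j}D,\qquad \tau_j=r_j/\sqrt p\qquad(0\le j\le J).
\]
Let $\Pi$ be the Euclidean projection onto $\cX$, which is $1$-Lipschitz, and let $\bar Z=Z\circ\Pi$.
We write $\E_U$ for expectation over an independent standard Gaussian $U$ alone.
Since $2^J\ge\kappa$, regularity gives
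\begin{equation}\label{eq:small}
\norm{Z(x)-Z(y)}\le(\norm{\nabla Z(x)}+\sigma)\norm{x-y}
\qquad\text{whenever }\norm{x-y}\le r_J .
\end{equation}
Every other pair satisfies $r_j/2<\norm{x-y}\le r_j$ for some $j<J$. We say that it is \emph{at scale $j$}.

\medskip\emph{Tailed derivatives.}
Let $h(z)=\norm{(\nabla Z)(\Pi z)}$. For $x\in\cX$ and $j<J$, define
\[
A_j(x)=\frac1{r_j}\E_U\norm{\bar Z(x+\tau_jU)-Z(x)},
\qquad
H_j(x)=\big(\E_U[h(x+\tau_jU)^p]\big)^{1/p}.
\]
Minkowski's inequality, \eqref{eq:incr} and $\E\norm U\le\sqrt d$ give $\norm{A_j(x)}_{L^\Lambda}\le K_\Lambda\sqrt{d/p}$.
Fubini's theorem and \eqref{eq:mom} give $\norm{H_j(x)}_{L^p}\le K_p$.
Let $\cG$ be the set of $x\in\cX$ such that
\[
h(x)<eK_p,\qquad\text{and}\qquad
A_j(x)<eK_\Lambda\sqrt{d/p},\quad H_j(x)<eK_p\quad\text{for all }j<J .
\]
By Markov's inequality, each of these $2J+1$ conditions fails with probability at most $e^{-\Lambda}$.

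Let $x,y\in\cG$ be at scale $j$.
For $t\in[0,1]$, the vector $v=t(y-x)/\tau_j$ has $\norm v^2\le p$.
Lemma~\ref{lem:shift} with $\Phi(u)=h(x+\tau_ju)$ therefore yields
\[
\E_U\norm{\bar Z(y+\tau_jU)-\bar Z(x+\tau_jU)}
\le\norm{x-y}\int_0^1\E_U\big[h(x+t(y-x)+\tau_jU)\big]dt
\le eH_j(x)\norm{x-y}.
\]
Adding the two outer legs and using $r_j<2\norm{x-y}$,
\[
\norm{Z(x)-Z(y)}\le r_jA_j(x)+r_jA_j(y)+eH_j(x)\norm{x-y}\le L\norm{x-y},
\]
where $L=4eK_\Lambda\sqrt{d/p}+e^2K_p$.
By \eqref{eq:small} and $\sigma\le K_p$, the same bound holds for closer pairs in $\cG$.
Now choose
\[
p=\Lambda(1+d/\Lambda)^{\gamma/(\gamma+2)}.
\]
Both $K_p/K_\Lambda$ and $\sqrt{d/p}$ are then at most $(1+d/\Lambda)^{1/(\gamma+2)}$, so $L$ has the order stated in \eqref{eq:B}.

\medskip\emph{Tailed increments.}
This time define
\[
A_j(x)=\frac1{r_j}\big(\E_U\norm{\bar Z(x+\tau_jU)-Z(x)}^p\big)^{1/p},
\qquad K=K_p\sqrt{1+d/p}.
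\]
For $\ell=\lceil p/2\rceil$ we have $\E\norm U^{2\ell}=d(d+2)\cdots(d+2\ell-2)\le(d+p)^\ell$. So $\norm U_{L^p}\le\sqrt{d+p}$, and \eqref{eq:incr} gives $\norm{A_j(x)}_{L^p}\le K$.

We also need to bound the derivative.
By \eqref{eq:incr} and Fatou's lemma, $\norm{\nabla Z(x)u}_{L^p}\le K_p\norm u$ for every $u$, first at interior points $x$ and then on all of $\cX$.
For $\norm v=\sqrt p$, Jensen's inequality and Lemma~\ref{lem:shift} give
\[
\norm{\nabla Z(x)v}\le\E_U\norm{\nabla Z(x)(U+v)}\le e\big(\E_U\norm{\nabla Z(x)U}^p\big)^{1/p}.
\]
Maximizing over $v$ and taking $L^p$ norms, we get $\norm{\nabla Z(x)}_{L^p}\le eK$.

Let $\cG$ be the set of $x$ with $\norm{\nabla Z(x)}<e^2K$ and $A_j(x)<eK$ for all $j<J$.
Again each condition fails with probability at most $e^{-\Lambda}$.
For $x,y\in\cG$ at scale $j$, apply Lemma~\ref{lem:shift} with $\Phi(u)=\norm{\bar Z(x+\tau_ju)-Z(x)}$ and $v=(y-x)/\tau_j$:
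\[
\norm{Z(x)-Z(y)}
\le\E_U\norm{\bar Z(y+\tau_jU)-Z(y)}+\E_U\norm{\bar Z(y+\tau_jU)-Z(x)}
\le r_j\big(A_j(y)+eA_j(x)\big).
\]
Together with \eqref{eq:small}, this shows that $Z$ is $L$-Lipschitz on $\cG$ for $L=2e(1+e)K$.
Choose $p=\Lambda$ if $\gamma\le2$, and $p=\Lambda+d$ otherwise.
Then $K\le\sqrt2\,K_\Lambda(1+d/\Lambda)^{1/\max\{2,\gamma\}}$, so $L$ again has the stated order.

\medskip\emph{Conclusion.}
Under the hypothesis of (iv), add to the definition of $\cG$ the condition $\norm{Z(x)}<R$, where $R=eK_\Lambda\sigma_0/\sigma$. By \eqref{eq:mom}, $\norm{Z(x)}_{L^\Lambda}\le R/e$.
In every case $\cG$ is defined by at most $2J+2\le4J$ conditions, each on a quantity that is continuous in $(x,Z)$. Thus
\[
\Pr(x\notin\cG)\le\eta:=4Je^{-\Lambda}\le\delta/2 .
\]
Since $L\ge eK_\Lambda$, Lemma~\ref{lem:extend} applies and gives (i)--(iv) with $B=4L$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:extend} and~\ref{lem:shift}}

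\begin{proof}[Proof of Lemma~\ref{lem:extend}]
By the theorem of \citet{Kir34}, an $L$-Lipschitz map from a subset of $\R^d$ to $\R^m$ has an $L$-Lipschitz extension to $\R^d$.
Let $g$ be such an extension of $Z|_\cG$, with $g=0$ if $\cG$ is empty.
After composing with the projection onto a ball, we may assume $\norm g\le\min\{R,\sup_x\norm{Z(x)}\}$, where $R=\infty$ if no $R$ is given.%
\footnote{The choice can be made measurable. Agreement on $\cG$ means that $(1-W(x,Z))_+\norm{g(x)-Z(x)}=0$ for all $x$. So the admissible pairs $(Z,g)$ form a closed subset of $C^1(\cX;\R^m)\times C(\cX;\R^m)$, whose sections are compact by Arzel\`a--Ascoli. A Borel set with compact sections has a Borel selection \citep[Theorem~18.18]{Kec95}.}
Regularity gives $\sup_x\norm{Z(x)}\le\norm{Z(x_0)}+D\norm{\nabla Z(x_0)}+\kappa\sigma D$ for an interior point $x_0$. This is integrable, by the moment assumption and Fatou's lemma.
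So the bias
\[
b(x)=\E[g(x)]=\E[g(x)-Z(x)]
\]
is well defined.

If an event $E$ has probability at most $q$, where $q\ge e^{-\Lambda}$, then H\"older's inequality gives
\[
\E[\norm Y\mathbf 1_E]\le q^{1-1/\Lambda}\norm Y_{L^\Lambda}\le eq\norm Y_{L^\Lambda}.
\]
Apply this to the event $E$ that $x\notin\cG$ or $y\notin\cG$, with $q=2\eta$:
\[
\norm{b(x)-b(y)}
\le\E\big[\big(\norm{g(x)-g(y)}+\norm{Z(x)-Z(y)}\big)\mathbf 1_E\big]
\le4\eta L\norm{x-y}.
\]
In the same way, $\norm{b(x)}\le2\eta R$.
Following \citet{AK24}, toss an independent coin and set
\[
\wt Z=\begin{cases}
g&\text{with probability }1-\eta,\\
-\frac{1-\eta}\eta\,b&\text{with probability }\eta .
\end{cases}
\]
Then $\wt Z$ has mean zero, is $4L$-Lipschitz and is bounded by $2R$.
It equals $Z$ at $x$ unless $x\notin\cG$ or the second case occurs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
By a change of variables and H\"older's inequality with exponents $p$ and $p/(p-1)$,
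\[
\E[\Phi(U+v)]=\E\big[\Phi(U)e^{\langle v,U\rangle-\norm v^2/2}\big]
\le\big(\E[\Phi(U)^p]\big)^{1/p}\exp\Big(\frac{\norm v^2}{2(p-1)}\Big).
\]
The exponent is at most $p/(2p-2)\le1$.
\end{proof}

\appendix

\section{Tightness of the dependence on \texorpdfstring{$\kappa$}{kappa}}\label{app:kappa}

Without a smallest length scale, no bound in terms of $\gamma,\sigma,c,\delta$ and $d$ is possible.

\begin{proposition}\label{prop:kappa}
Let $\gamma>0$, let $J\ge2$ be an integer, and let $\rho=(\log J)^{1/\gamma}$.
There is a real-valued noise $Z$ on $[0,1]$ with $(\gamma,1,1)$-tailed derivatives and $\kappa=O(5^J\rho)$ such that the following holds.
If a random $B$-Lipschitz function $g$ satisfies $\Pr(g(x)\ne Z(x))\le\frac13$ for all $x$, then $B\ge\rho/4$.
\end{proposition}

\begin{proof}
Let $\psi$ be smooth, equal to $0$ outside $(2,5)$ and to $1$ on $[3,4]$, with $|\psi'|\le2$.
Let $S_j=\{\sum_{i\le j}a_i5^{-i}:a_i\in\{1,3\}\}$, with $S_0=\{0\}$, and define
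\[
f_j(x)=5^{-j}\sum_{s\in S_{j-1}}\psi\big(5^j(x-s)\big).
\]
Let $Z=\pm\frac\rho2f_j$, with a uniform sign and an independent uniform $j\in\{1,\dots,J\}$.

We have $|Z'|\le\rho$ and $|Z''|=O(5^J\rho)$.
Also, $f_j'(x)\ne0$ only if the first base-$5$ digit of $x$ outside $\{1,3\}$ is the $j$-th.
Hence $\Pr(Z'(x)\ne0)\le1/J=e^{-\rho^\gamma}$, which gives the tail condition.

For $x\in S_J$, the value $f_j(x)$ is $0$ if the $j$-th digit is $1$, and $5^{-j}$ if it is $3$.
Changing this digit partitions $S_J$ into pairs at distance $2\cdot5^{-j}$, on which $Z$ differs by $\frac\rho25^{-j}$.
If $B<\rho/4$, then $g\ne Z$ on at least half of $S_J$ almost surely. Averaging over $S_J$ gives a contradiction.
\end{proof}

Here $\rho$ is of order $(\log\log\kappa)^{1/\gamma}$, and by the remark after \eqref{eq:incr} the example also has tailed increments.
For tailed increments with $\gamma\ge2$ and constant $c$, Theorem~\ref{thm:main} gives
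\[
B=O\Big(\sigma\big(d+\log(n/\delta)+\log\log(3+\kappa)\big)^{1/\gamma}\Big).
\]
Theorem~\ref{thm:lower}(i) and Proposition~\ref{prop:kappa} show that each of the three terms is necessary.

\section{Convex samples}\label{app:convex}

A convex function is Lipschitz on the set where its slope is small. This standard fact is closely related to the Lipschitz extensions of convex losses used in private optimization \citep{BST14}.
Combined with Lemma~\ref{lem:extend}, it removes both $d$ and $\kappa$ from the bound.

\begin{proposition}
Let $\cO=F+Z$ be a real-valued oracle with $(\gamma,\sigma,c)$-tailed derivatives that is $\kappa$-regular for some finite $\kappa$.
If $\cO$ is almost surely convex and $F$ is $G$-Lipschitz, then the reduction of Theorem~\ref{thm:main} holds with
$B=8G+C_\gamma\sigma\log^{1/\gamma}(8cn/\delta)$.
\end{proposition}

\begin{proof}
Let $\Lambda=\log(8cn/\delta)$ and $\cG=\{x:\norm{\nabla Z(x)}<eK_\Lambda\}$, so that $\Pr(x\notin\cG)\le e^{-\Lambda}$.
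By convexity, $\cO(y)-\cO(x)$ is at least the directional derivative of $\cO$ at $x$ along $y-x$. For $x\in\cG$ this is at least $-(G+eK_\Lambda)\norm{x-y}$.
Exchanging $x$ and $y$ and subtracting $F$, we see that $Z$ is $(2G+eK_\Lambda)$-Lipschitz on $\cG$.
Apply Lemma~\ref{lem:extend} with $\eta=e^{-\Lambda}$ and conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

The new samples need not be convex.
The dependence on $G$ cannot be removed: taking $F$ to be a large convex quadratic makes every sample of the hidden staircase convex without changing its noise.

\end{document}
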